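\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fi}{\mathcal{I}}
\newcommand{\CNN}{\mathrm{CNN}}
\newcommand{\LCN}{\mathrm{LCN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}

\title{The value of weight sharing under spatial correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharing weights across $P$ positions is commonly credited with dividing the sample complexity by $P$. We determine how much of this gain remains when the positions are correlated. We consider a smooth convolutional teacher of any depth, Gaussian inputs with spatial covariance $S$, and label noise $\sigma$. We compare the best learner with the symmetries of a convolutional network to the best learner with those of a locally connected network. For large feature dimension and many samples per dimension, the ratio of their errors is exactly
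$G=r^{-1}\tr[\Gamma(\Gamma+\sigma^2\Lambda)^{-1}]$.
Here $r$ is the number of filter directions, $\Gamma$ is the Gram matrix of the teacher's gradients, and $\Lambda=2(S\circ S^{-1}-I)\otimes I_r$ is a Laplacian on the positions. The gain equals $P$ only for independent positions. For Gaussian Markov fields at fixed signal-to-noise ratio, it is of order $\sqrt P$ for sequences, $\log P$ for images, and $1$ in three or more spatial dimensions. We prove corresponding finite-sample upper and lower bounds that are uniform in $P$. For the power-law spectrum of natural images, the gain tends to $1$. The reason is that correlated inputs reveal, without labels, which weights should be tied.
\end{abstract}

% =====================================================================
\section{Introduction}
% =====================================================================

A convolutional neural network (CNN) applies one filter at each of $P$ positions. A locally connected network (LCN) has the same connections but a separate filter at every position. Counting parameters suggests that the LCN needs $P$ times more data, and a gain of the order of the size of the symmetry group has been proved for kernel methods \citep{BVB,MMM,TJ} and for networks that learn features \citep{Lahoti,Waber}. The lower bound of \citet{Lahoti} is especially strong: it holds for every training algorithm that respects the symmetries of the LCN, so it attributes the gap to the architecture.

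In these comparisons between networks, the positions are uncorrelated, which is far from true in images \citep{RB}. \citet{MW} asked how much of the advantage of weight sharing is left when there are correlations and label noise. In a teacher--student model trained by online stochastic gradient descent (SGD), they found an exact $P$-fold speedup for independent positions and showed that it breaks down under uniform correlations. Which student is then better depends on the learning rate and on the training horizon. This leaves open what weight sharing is worth when each architecture is trained as well as it can be, and how the answer depends on the decay of correlations with distance.

In this work, we answer both questions. Gradient training of an LCN is unaffected if the features at each position are rotated by a different orthogonal matrix. In effect, the LCN does not know which feature at one position corresponds to which feature at another, and weight sharing supplies this correspondence. For independent positions, only the labels can replace it. For correlated positions, every input is a noisy measurement of the correspondence between neighbors. These measurements combine across the image like conductances in an electrical network, and the value of weight sharing is an effective resistance.

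\paragraph{Contributions.} Our main contribution is an exact expression for the optimal gain from weight sharing under an arbitrary spatial covariance. More precisely:
\begin{itemize}
\item We compute the optimal generalization errors of the two architectures, including the leading constant, when the feature dimension $D$ and the number of samples per dimension are large (Result~\ref{res:exact}). Their ratio $G$ equals $P$ if and only if the positions are independent.
\item We prove a lower bound with the same constant at every sample size (Result~\ref{res:lower}). It covers SGD on an LCN of any width, depth and kernel size, with any learning-rate schedule and any number of passes.
\item For Gaussian Markov fields in $d$ spatial dimensions, at fixed signal-to-noise ratio, the factor $P$ is replaced by $\sqrt P$ for $d=1$, by $\log P$ for $d=2$, and by a constant for $d\ge3$ (Result~\ref{res:markov}). This already holds at constant relative error, up to a factor $\log P$ in the upper bound for $d=2$. For one filter direction and a teacher with a linear part, the upper bounds are attained in polynomial time.
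\item For scale-invariant image spectra at fixed signal-to-noise ratio, we show that $G=1+\mathcal O(1/\log P)$ (Result~\ref{res:power}).
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:setup} defines the model and the two classes of learners. Section~\ref{sec:gain} presents the exact gain, Section~\ref{sec:decay} treats correlations that decay with distance, and Section~\ref{sec:concl} discusses limitations. The proofs are in the appendices.

\subsection{Related works}

\paragraph{Separations through the symmetry of the algorithm.}
An unrestricted algorithm can simulate a CNN inside an LCN, so any separation must constrain the algorithm. The standard constraint is equivariance. It goes back to \citet{Ng} and was developed by \citet{LZA} and \citet{AB}. \citet{WW} and \citet{Lahoti} used it to separate CNNs from LCNs on uncorrelated patches. We use the symmetry groups identified by \citet{XP}. The separations just cited are bounds on orders of magnitude. We obtain the exact constant for every covariance, and our upper bounds show that a separation of order $P$ is false for Markov fields.

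\paragraph{Learning to share weights.}
The idea that temporal or spatial coherence can teach a network its invariances is due to \citet{Foldiak} and \citet{BH}. \citet{Pogodin} equalize the filters of an LCN through lateral connections and artificial repeated inputs. Our results quantify how much sharing can be extracted from the correlations of the training inputs themselves.

\paragraph{Group synchronization.}
Recovering rotations from noisy relative measurements is known as synchronization. \citet{Boumal} expressed its Cram\'er--Rao bound through a graph Laplacian, and \citet{AMMSS} showed that on infinite grids it behaves differently for $d\le2$ and $d\geq3$. Appendix~\ref{app:align} adapts the estimator of \citet{AMMSS}, which averages over reflected unpredictable paths \citep{BPP}, with a variant of the paths of \citet{HM}. Our lower bound is an integration by parts in the spirit of \citet{MerminWagner} and of the van Trees inequality \citep{GL}. The matching learner uses Le Cam's one-step method \citep[Section 5.7]{vdV}.

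% =====================================================================
\section{Setup and notation}\label{sec:setup}
% =====================================================================

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\circ$ for the entrywise product of matrices.

\subsection{Data structure}

An input $x=(x_p)$ has $P$ positions, with $x_p\in\R^D$. As in \citet{MW}, it is a centered Gaussian vector with
\begin{equation}
\E[x_px_q^\top]=S_{pq}\,I_D .
\end{equation}
The matrix $S$ is positive definite, and $Q=S^{-1}$ is the precision matrix. The labels are
\begin{equation}\label{eq:teacher}
y=f^\star(x)+\sigma\xi,\qquad f^\star(x)=F(z),\qquad z_p=W^\top x_p\in\R^r ,
\end{equation}
with $\sigma>0$ and an independent $\xi\sim\mathcal N(0,1)$. The unknown matrix $W\in\R^{D\times r}$, with $r<D$, has orthonormal columns that span the first-layer filters. The function $F$ is the rest of the network. We assume that $F$ has continuous and bounded derivatives of orders one to three. Writing $F_p=\nabla_{z_p}F$, we let $K\geq 1$ be a constant such that
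\begin{equation}\label{eq:K}
|F_p|\le K,\qquad \|\nabla^2F\|\le K,\qquad \E[F_pF_p^\top]\succeq K^{-1}I_r,\qquad \|S\|,\|Q\|\le K .
\end{equation}
The third condition says that the teacher uses all $r$ directions. The first two hold uniformly in $P$ for any fixed CNN with sum pooling whose activations have bounded derivatives. The teacher of \citet{MW}, with kernel size $k_t$ and squared norm $T$, is the case
\begin{equation}\label{eq:MW}
r=k_t,\qquad F(z)=\sum_p g\Big(\sqrt{T/k_t}\,\sum_{l=0}^{k_t-1}z_{p+l,\,l}\Big),\qquad g(\lambda)=\erf(\lambda/\sqrt2).
\end{equation}

We call the model \emph{translation invariant} if the positions form a torus $(\Z/L\Z)^d$ and both $S$ and $F$ are invariant under shifts. Unless stated otherwise, $C$ and $c_0$ denote positive constants that depend only on $K$, $r$ and $d$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

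\subsection{Student architectures}

A learner maps $n$ independent samples $(x^i,y^i)$, and possibly internal randomness, to a predictor $\hat y$. A family $U=(U_p)$ of orthogonal matrices acts on inputs by $(Ux)_p=U_px_p$. The learner is \emph{equivariant} under $U$ if training on $(Ux^i,y^i)$ and predicting at $Ux$ gives the same distribution of outputs as training on $(x^i,y^i)$ and predicting at $x$. Following \citet{XP}, we distinguish two classes:
\begin{itemize}
\item a \emph{CNN learner} is equivariant under common rotations, $U_p=U_0\in O(D)$ for all $p$;
\item an \emph{LCN learner} is equivariant under all $U\in O(D)^P$.
\end{itemize}
SGD from a Gaussian initialization on an LCN is an LCN learner. Indeed, rotating $x_p$ together with all the weight vectors that read it preserves the law of the initialization and commutes with the updates. This is true for any width, depth, kernel size, loss and schedule, and also with momentum, weight decay or repeated passes. For a CNN, the argument applies to common rotations only. In particular, the two students of \citet{MW} belong to the two classes.

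\subsection{Learning algorithm}

We allow every algorithm in each class, and the algorithm may depend on $F$, $S$ and $\sigma$. The optimal generalization errors are
\begin{equation}
\varepsilon^*_{\CNN}(n)=\inf_{\text{CNN learners}}\E\big[(f^\star(x)-\hat y(x))^2\big],\qquad
\varepsilon^*_{\LCN}(n)=\inf_{\text{LCN learners}}\E\big[(f^\star(x)-\hat y(x))^2\big],
\end{equation}
where the average is over the training set, the internal randomness and a fresh input. They do not depend on $W$, and $\varepsilon^*_{\CNN}\le\varepsilon^*_{\LCN}$.

Our upper bounds are attained by students with an orthogonal, locally connected first layer $x_p\mapsto U_px_p$. Its first $r$ channels are passed to $F$, and a bias may be added to the output.

% =====================================================================
\section{The optimal gain from weight sharing}\label{sec:gain}
% =====================================================================

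The gain is determined by two $rP\times rP$ matrices, with $r\times r$ blocks indexed by positions:
\begin{equation}\label{eq:GL}
\Gamma_{pq}=S_{pq}\,\E[F_pF_q^\top],\qquad \Lambda=2\,(S\circ S^{-1}-I_P)\otimes I_r .
\end{equation}
If the filters are tilted by a small angle that depends on the position, $\Gamma$ measures the resulting generalization error, and $\Gamma/\sigma^2$ is the Fisher information that a label carries about the tilt. The matrix $\Lambda$ is the information that the input carries about the corresponding rotation of the features.

\begin{result}[Exact gain]\label{res:exact}
Fix $P$, $S$, $F$ and $\sigma$. Let $D\to\infty$ and $\alpha=n/D\to\infty$, at any relative rate. Then
\begin{equation}
\alpha\,\varepsilon^*_{\CNN}(n)\to r\sigma^2,\qquad \alpha\,\varepsilon^*_{\LCN}(n)\to r\sigma^2\,G,
\end{equation}
where
\begin{equation}\label{eq:G}
G=\frac1r\,\tr\big[\Gamma\,(\Gamma+\sigma^2\Lambda)^{-1}\big].
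\end{equation}
Moreover $1\le G\le P$, and $G=P$ if and only if $S$ is diagonal.
\end{result}

The proof is in Appendices~\ref{app:scores}--\ref{app:onestep}. Both errors decay as $1/n$, so the LCN needs $G$ times as many samples as the CNN. The result does not require translation invariance, and thus also covers weight sharing under other groups, such as permutations of the positions.

The rows of $S\circ S^{-1}-I$ sum to zero. Hence $\Lambda$ is the Laplacian of a network with conductance $-2S_{pq}Q_{pq}$, possibly negative, between $p$ and $q$. If $\Gamma=\gamma I$, the labels act as an additional conductance $\gamma/\sigma^2$ from each position to the ground, and
\begin{equation}\label{eq:resist}
G=\frac{\gamma}{\sigma^2}\sum_pR_{\rm eff}(p\leftrightarrow\text{ground}).
\end{equation}
Both correlations and noise are needed to lower $G$, since $G\to P$ as $\sigma\to0$.

The optimal LCN learner takes a rough initial estimate and makes one preconditioned gradient step on the loss
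\begin{equation}\label{eq:loss}
\frac{1}{2\sigma^2}\big(y-\hat y(x)\big)^2+\frac12\sum_{p,q}Q_{pq}\,(U_px_p)\cdot(U_qx_q).
\end{equation}
The second term uses no labels. It is a lateral interaction that favors matching features at correlated positions, and it is the source of $\Lambda$. Setting $\Lambda=0$ in Eq.~\eqref{eq:G} gives back the ratio $P$ of the parameter counts.

\subsection{A lower bound at every sample size}

The same constant limits learning outside the asymptotic regime.

\begin{result}[Finite-sample lower bound]\label{res:lower}
Let the model be translation invariant. Set $\tau=(D-r)\,r\sigma^2$ for the CNN and $\tau=(D-r)\,r\sigma^2G$ for the LCN. Then, for all $n$, $P$, $\sigma$ and $D>r$,
\begin{equation}
\varepsilon^*(n)\;\ge\;\frac{\tau}{n+C\,(1+\tau/P)} .
\end{equation}
\end{result}

The proof is in Appendix~\ref{app:lower}. The predictor may be biased and need not have the form of the teacher. The variance of $f^\star$ is at most of order $P$. When $\tau\geq P$, the bound therefore says that the error stays at this trivial order until $n$ is of order $\tau/P$.

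\subsection{Uniform correlations}

\citet{MW} take $S_{pp}=1$ and $S_{pq}=c$ for $p\ne q$. For the teacher \eqref{eq:MW} with $k_t=1$, both matrices in Eq.~\eqref{eq:GL} are multiples of the identity on the vectors with zero sum, and
\begin{equation}
G=1+(P-1)\left[1+\frac{2\sigma^2Pc^2}{\gamma\,(1-c)\,(1+(P-1)c)}\right]^{-1},\qquad
\gamma=\frac{2T}{\pi}\left[\frac1{\sqrt{1+2T}}-\frac{c}{\sqrt{(1+T)^2-T^2c^2}}\right].
\end{equation}
With the parameters of their phase diagram, $P=4$ and $T=\sigma=1$, the gain falls from $4$ at $c=0$ to about $1.34$ at $c=0.5$. The optimal CNN learner is never worse than the optimal LCN learner, so the regime in which their LCN wins is a property of the training algorithm.

% =====================================================================
\section{Correlations that decay with distance}\label{sec:decay}
% =====================================================================

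We now let the number of positions $P=L^d$ grow, with noise comparable to the signal.

\subsection{Short-range correlations}

We consider Gaussian Markov fields, for which
\begin{equation}\label{eq:markov}
Q_{pq}=0\ \text{ if $p$ and $q$ are at distance more than $K$},\qquad |Q_{pq}|\ge K^{-1}\ \text{ for nearest neighbors}.
\end{equation}
The basic example is a spectrum proportional to $[\kappa^2+\sum_i(2-2\cos k_i)]^{-1}$ with any fixed $\kappa>0$. The correlations may be as weak as we like, provided that they do not vanish as $P$ grows. Let $n^*(\epsilon)$ be the smallest $n$ with $\varepsilon^*(n)\le\epsilon P$, and define
\begin{equation}
\phi_1(P)=\sqrt P,\qquad \phi_2(P)=\log P,\qquad \phi_d(P)=1\quad(d\ge3).
\end{equation}

\begin{result}[The spatial dimension sets the gain]\label{res:markov}
Consider a translation-invariant model that satisfies Eq.~\eqref{eq:markov}, with $L\ge8$, $P/K\le\sigma^2\le KP$ and $D\ge\max(2r,\log P)$. Then $G\asymp\phi_d(P)$, and for all $0<\epsilon\le c_0$,
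\begin{align}
c_0\,\frac D\epsilon\;&\le\;n^*_{\CNN}(\epsilon)\;\le\;C\,\frac D\epsilon\,\log^2\frac1\epsilon,\\
c_0\,\frac{D\,\phi_d(P)}\epsilon\;&\le\;n^*_{\LCN}(\epsilon)\;\le\;C\,\frac{D\,\phi_d(P)}\epsilon\,\log^2\frac1\epsilon\;+\;\mathbf 1_{\{d=2\}}\,CD\log^2P .\label{eq:nLCN}
\end{align}
If $r=1$ and $|\E F_p|\ge K^{-1}$, the factors $\log^2(1/\epsilon)$ can be removed, and the upper bounds are attained in polynomial time.

If Eq.~\eqref{eq:markov} is replaced by $S=I$, the same statements hold with $P$ in place of $\phi_d(P)$.
\end{result}

The proof is in Appendices~\ref{app:align} and~\ref{app:scaling}. At fixed accuracy, an LCN needs of order $PD$ samples on white-noise images, and at most of order $D\log^2P$ on Markov images. For $\epsilon\le1/\log P$, the last term of Eq.~\eqref{eq:nLCN} is absorbed by the first.

The three rates can be read from Eq.~\eqref{eq:resist}. With $n$ inputs, the features of two neighbors can be matched up to a squared error of order $D/n$. Over a distance $\ell$, this error is multiplied by the resistance of the lattice, which is of order $\ell$, $\log\ell$ and $1$ for $d=1$, $d=2$ and $d\geq3$. For $d\ge2$, the learner can afford to match the whole input and then fit a single filter. For $d=1$, matching segments of length $\ell$ costs $D\ell$ samples and fitting one filter per segment costs $DP/\ell$. The two costs balance at $\ell=\sqrt P$.

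\subsection{Scale-invariant images}

Natural images have a power spectrum close to $|k|^{-a}$, with $a$ slightly below two \citep{RB}. On the two-dimensional torus, we model this by giving $S$ the eigenvalues
\begin{equation}\label{eq:power}
\hat S(k)\;\propto\;\big(L^{-2}+4-2\cos k_1-2\cos k_2\big)^{-a/2}.
\end{equation}
In the next result, the constant in Eq.~\eqref{eq:K} is allowed to depend on $L$.

\begin{result}[Power-law spectra]\label{res:power}
Consider a translation-invariant model with spectrum \eqref{eq:power} and $a>1$. Suppose that $|F_p|\le K_0$, $|\E F_p|\ge1/K_0$ and $\sigma^2\ge\Var(f^\star)/K_0$. Then
\begin{equation}
1\le G\le1+\frac{C}{\log P},
\end{equation}
where $C$ depends only on $a$, $r$ and $K_0$.
\end{result}

The proof is in Appendix~\ref{app:scaling}. On large scale-invariant images, the two optimal errors of Result~\ref{res:exact} thus agree even in their leading constant.

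% =====================================================================
\section{Conclusions}\label{sec:concl}
% =====================================================================

We have computed the statistical value of weight sharing for Gaussian inputs with any spatial covariance. The factor $P$ is exact for independent positions, but it is fragile. At fixed signal-to-noise ratio, any fixed amount of Markov correlation reduces it to $\log P$ for images, and scale-invariant correlations remove it as the image grows.

Our analysis has limitations. The inputs are Gaussian, their features are isotropic, and the optimal learners know $F$ and $S$. This knowledge strengthens the lower bounds, but a practical method would have to estimate both. Our upper bounds use the inputs in a way that the squared loss alone does not, and we do not claim that supervised SGD attains them. Result~\ref{res:power} concerns the limit of many samples at each fixed $P$. Finally, for $d=2$ and constant $\epsilon$, our bounds on $n^*_{\LCN}$ differ by a factor $\log P$.

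A natural next step is to study SGD on the loss \eqref{eq:loss} from a random initialization. This would show how much of the optimal performance a local learning rule can reach.

\appendix

% =====================================================================
\section{The information matrices}\label{app:scores}
% =====================================================================

Let $\varrho(x,y)$ be the density of a sample. A \emph{generator} is a family $A=(A_p)$ of antisymmetric $D\times D$ matrices. We write $\partial_A\varphi(x)=\frac{d}{dt}\varphi(e^{tA}x)|_{t=0}$ and define
\begin{equation}\label{eq:scores}
\psi_A=\partial_Af^\star,\qquad s_A=-\sum_{p,q}Q_{pq}\,(A_px_p)\cdot x_q,\qquad
u_A=\partial_A\log\varrho=s_A+\frac{y-f^\star}{\sigma^2}\,\psi_A .
\end{equation}
Rotations preserve Lebesgue measure. Hence, for any $C^1$ function $\varphi(x,y)$ that grows at most polynomially together with its gradient,
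\begin{equation}\label{eq:ibp}
\E[\partial_A\varphi]=-\E[\varphi\,u_A].
\end{equation}
In particular $\E u_A=0$. The Fisher information is
\begin{equation}
\Fi(A,A')=\E[u_Au_{A'}]=\E[s_As_{A'}]+\sigma^{-2}\,\E[\psi_A\psi_{A'}].
\end{equation}

Let $v$ range over an orthonormal basis of the orthogonal complement of the columns of $W$. The $D-r$ fields $\mu^v=(v\cdot x_p)_p$ are independent $\mathcal N(0,S)$ vectors, independent of $(z,\xi)$. For $\theta\in(\R^r)^P$, the generator
\begin{equation}\label{eq:gen}
A^{\theta,v}_p=W\theta_pv^\top-v\,\theta_p^\top W^\top
\end{equation}
acts by $\dot z_p=\theta_p\mu_p$ and $\dot\mu_p=-\theta_p\cdot z_p$, where $\mu=\mu^v$. For this generator,
\begin{equation}\label{eq:psis}
\psi=\sum_p\mu_p\,\theta_p\cdot F_p,\qquad s=\sum_{p,q}Q_{pq}\,\mu_p\,(\theta_q-\theta_p)\cdot z_q .
\end{equation}
Both are linear in $\mu^v$, so the functions attached to different $v$ are orthogonal. Averaging over $\mu$ gives $\E\psi^2=\theta^\top\Gamma\theta$. With $\Theta_i=\operatorname{diag}(\theta_{p,i})_p$, we also find
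\begin{equation}
\E s^2=\sum_{i=1}^r\big\|S^{1/2}(Q\Theta_i-\Theta_iQ)S^{1/2}\big\|_F^2
=2\sum_{i=1}^r\big[\tr(\Theta_iS\Theta_iQ)-\tr\Theta_i^2\big]=\theta^\top\Lambda\theta .
\end{equation}
The Fisher information in the variable $\theta$ is therefore the matrix $\Fi=\Lambda+\Gamma/\sigma^2$. The positivity of $\Lambda$ is an inequality of \citet{Fiedler}. From these expressions and Eq.~\eqref{eq:K},
\begin{equation}\label{eq:compare}
K^{-2}I\preceq\Gamma\preceq K^3I,\qquad
K^{-2}\,\theta^\top\Lambda\theta\le\sum_{p,q}Q_{pq}^2\,|\theta_p-\theta_q|^2\le K^2\,\theta^\top\Lambda\theta .
\end{equation}

We have $rG=\sum_j(1+\sigma^2\lambda_j)^{-1}$, where the $\lambda_j\ge0$ are the $rP$ eigenvalues of $\Gamma^{-1/2}\Lambda\Gamma^{-1/2}$. By Eq.~\eqref{eq:compare}, $\Lambda$ vanishes on the $r$-dimensional space of constant $\theta$, and $\Lambda=0$ if and only if $Q$ is diagonal. This proves the last sentence of Result~\ref{res:exact}.

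% =====================================================================
\section{Lower bounds}\label{app:lower}
% =====================================================================

For the LCN, let $(\theta^a)$ be an $\Fi$-orthonormal basis of $(\R^r)^P$. For the CNN, let it be such a basis of the constant $\theta$. Set
\begin{equation}
M=\sum_a\theta^a\theta^{a\top},\qquad \nu=\max_p\|M_{pp}\| .
\end{equation}
In both cases $M\Fi M=M$. Below, $A$ ranges over the generators $A^{\theta^a,v}$. Their scores $u_A$ are orthonormal, and
\begin{equation}
\sum_A\E\psi_A^2=(D-r)\tr(\Gamma M)=\tau,
\end{equation}
with $\tau$ as in Result~\ref{res:lower}.

\paragraph{An identity for equivariant learners.}
Consider a learner with finite error. Let $X$ collect the test input $x^0$ and the $n$ training samples, and let $\bar\varrho(X)$ be their joint density. Averaging the output over the internal randomness does not increase the error. It gives a function $\hat y(X)\in L^2(\bar\varrho)$ that is invariant when $e^{tA}$ is applied to all $n+1$ inputs. By a change of variables,
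\begin{equation}
\E\Big[\hat y(X)\,\psi_A(e^{tA}x^0)\,\frac{\bar\varrho(e^{tA}X)}{\bar\varrho(X)}\Big]
\end{equation}
does not depend on $t$. Since $F$ is Lipschitz, the $t$-derivative of $\log\bar\varrho(e^{tA}X)$ is bounded by a multiple of $1+|X|^2$. As $X$ has Gaussian tails, the factor multiplying $\hat y$ is differentiable in $L^2(\bar\varrho)$ at $t=0$. We obtain $\E[\hat y\,\Phi_A]=0$, where
\begin{equation}
\Phi_A=(\partial_A\psi_A+s_A\psi_A)(x^0)+\psi_A(x^0)\sum_{i=1}^nu_A(x^i,y^i).
\end{equation}
On the other hand, Eq.~\eqref{eq:ibp} with $\varphi=f^\star\psi_A$ gives $\E[f^\star(x^0)\Phi_A]=-\E\psi_A^2$. Therefore
\begin{equation}
\E\Big[(\hat y-f^\star)\sum_A\Phi_A\Big]=\tau .
\end{equation}
The scores of the training samples are centered, orthonormal and independent of $x^0$. Thus $\E(\sum_A\Phi_A)^2=n\tau+\E H^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:master}
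\varepsilon^*(n)\ge\frac{\tau^2}{n\tau+\E H^2},\qquad H=\sum_A(\partial_A\psi_A+s_A\psi_A).
\end{equation}

\paragraph{Size of the correction.}
We claim that
\begin{equation}\label{eq:H}
\E H^2\le CP\big[(D-r)^2\nu^2+(D-r)\,\nu\big].
\end{equation}
Let $F_{pp'}$ denote the $r\times r$ blocks of $\nabla^2F$, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. Summing over $a$ with Eq.~\eqref{eq:psis} gives $H=\sum_vh(z,\mu^v)$, where
\begin{align}
h(z,\mu)&=\mu^\top B\mu-\sum_pz_p^\top M_{pp}F_p,\\
B_{pp'}&=\langle M_{pp'},F_{pp'}\rangle+\sum_qQ_{pq}\,z_q^\top(M_{qp'}-M_{pp'})F_{p'} .\label{eq:B}
\end{align}
Let $\bar h=\E[h\mid z]$. Given $z$, the terms of $H$ are independent, each with variance at most $2\|S\|^2\|B\|_F^2$. Hence
\begin{equation}\label{eq:Hsplit}
\E H^2\le(D-r)^2\,\E\bar h^2+2K^2(D-r)\,\E\|B\|_F^2 .
\end{equation}

To compute $\bar h$, replace $\mu_p\mu_{p'}$ by $S_{pp'}$. Since $QS=I$, the term containing $M_{qp'}$ cancels the last sum in $h$. What remains is
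\begin{equation}
\bar h=\operatorname{div}(N\nabla F)-z^\top(Q\otimes I_r)\,N\nabla F,\qquad N_{pp'}=S_{pp'}M_{pp'} .
\end{equation}
For $b\in(\R^r)^P$ we have $b^\top Nb=\sum_a\sum_{p,p'}S_{pp'}(b_p\cdot\theta^a_p)(b_{p'}\cdot\theta^a_{p'})$, so $0\preceq N\preceq K\nu I$. Two Gaussian integrations by parts give the usual formula for the variance of a divergence:
\begin{equation}
\E\bar h^2=\E\big[\nabla F^\top N(Q\otimes I_r)N\nabla F\big]+\E\tr\big[(N\nabla^2F)^2\big]\le CP\nu^2 .
\end{equation}

We turn to $B$. As $M\succeq0$, every block satisfies $\|M_{pp'}\|\le\nu$. The first term of Eq.~\eqref{eq:B} thus has squared Frobenius norm at most $r\nu^2\|\nabla^2F\|_F^2\le CP\nu^2$. For the second term, we use $|F_{p'}|\le K$, average over $z$, and apply Eq.~\eqref{eq:compare} to each column of $M$. Its mean squared Frobenius norm is at most
\begin{equation}
K^3\sum_{p,q,p'}Q_{pq}^2\,\|M_{qp'}-M_{pp'}\|_F^2\le K^5\tr(M\Lambda M)\le K^5\tr(M\Fi M)=K^5\tr M\le CP\nu .
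\end{equation}
Inserting these bounds in Eq.~\eqref{eq:Hsplit} proves Eq.~\eqref{eq:H}.

\paragraph{Conclusion.}
For a fixed model, $\tau$ is of order $D$ and $\E H^2=\mathcal O(D^2)$. Equation~\eqref{eq:master} then reads $\varepsilon^*(n)\ge\tau/(n+\mathcal O(D))$, which proves the lower bounds in Result~\ref{res:exact}.

For a translation-invariant model, $M_{pp}$ does not depend on $p$. Hence $\tr M\ge P\nu$ and $\tau\ge K^{-2}(D-r)P\nu$. Equation~\eqref{eq:H} becomes $\E H^2\le C(\tau^2/P+\tau)$, which proves Result~\ref{res:lower}. \qed

% =====================================================================
\section{Fitting filters on aligned blocks}\label{app:fit}
% =====================================================================

\paragraph{Reduction to unknown rotations.}
Suppose that a procedure sees only $\tilde x_p=O_px_p$ and the labels, and has expected error at most $\varepsilon$ for every choice of the unknown $O\in O(D)^P$. Applying one Haar-random element of $O(D)^P$ to all training and test inputs, and then running the procedure, gives an LCN learner with error at most $\varepsilon$. The same holds for the CNN, with all $O_p$ equal. We prove every upper bound in this form.

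Absorbing a common rotation into $O$, we take $W$ to consist of the first $r$ coordinate vectors. The functions $f^\star$ and $u_A$ are then known to the learner, and only $O$ is unknown. A first layer $U_p$ outputs $U_p\tilde x_p=V_px_p$, where $V_p=U_pO_p$.

\paragraph{Two standard estimates.}
Let $(W_p)$ and $(W'_p)$ be families of $D\times r$ matrices with orthonormal columns. The Gaussian Poincar\'e inequality $\Var\varphi\le\|S\|\,\E|\nabla_x\varphi|^2$, together with Eq.~\eqref{eq:K}, gives
\begin{equation}\label{eq:poinc}
\Var\big[F\big((W_p^\top x_p)_p\big)-F\big((W_p'^\top x_p)_p\big)\big]\le C\sum_p\|W_p-W_p'\|_F^2 .
\end{equation}
Each of these two functions is $K\sqrt P$-Lipschitz in $x$, and hence sub-Gaussian around its mean at scale $C\sqrt P$.

We also use the following covariance bound \citep[Theorem 4.6.1]{Ver}. The empirical second moment $\hat\Sigma$ of $m$ independent $\mathcal N(0,\Sigma)$ vectors in $\R^N$ satisfies, with probability at least $1-2e^{-u}$,
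\begin{equation}\label{eq:cov}
\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|\le C\Big(\sqrt{\tfrac{N+u}m}+\tfrac{N+u}m\Big).
\end{equation}

\begin{lemma}\label{lem:fit}
Let $\sigma^2\le KP$ and $0<t\le1/2$. Partition the positions into $b$ known blocks. Let $V_p$, for each position, and $V_B$, for each block, be unknown orthogonal matrices, and set
\[
\Delta=\sum_B\sum_{p\in B}\|(V_p-V_B)W\|_F^2 .
\]
From $CbD\,t^{-1}\log^2(1/t)$ samples of $(Vx,y)$, one can choose for each block a matrix $W_B$ with $r$ orthonormal columns such that $\hat f=F\big((W_B^\top V_px_p)_p\big)$ satisfies
\begin{equation}
\Big(\E\big[\Var_x(\hat f-f^\star)^2\big]\Big)^{1/2}\le C(\Delta+Pt).
\end{equation}
If the model is translation invariant, $r=1$ and $|\E F_p|\ge K^{-1}$, then $\E\Var_x(\hat f-f^\star)\le C(\Delta+Pt)$ can be achieved from $CbD/t$ samples in polynomial time.
\end{lemma}

\begin{proof}
Let each $W_B$ range over a $\sqrt t$-net, in Frobenius norm, of the matrices with orthonormal columns. This gives candidates $f_1,\dots,f_J$ with $\log J\le CbD\log(1/t)$. Group the samples into $m$ pairs $(x,y),(x',y')$, and select the candidate whose differences $f_j(x)-f_j(x')$ fit $y-y'$ best in least squares. Put
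\[
h_j=\frac{(f_j-f^\star)(x)-(f_j-f^\star)(x')}{\sqrt P},\qquad \zeta=\frac{\sigma(\xi-\xi')}{\sqrt P},\qquad e_j=\E h_j^2=\frac2P\Var(f_j-f^\star).
\]
The selected index $\hat\jmath$ minimizes the empirical mean $\mathcal L_j$ of $h_j^2-2\zeta h_j$.

The $h_j$ are sub-Gaussian at scale $C$. Hence $e_j\le C$, and truncating at $h_j^2=C\log(2+1/e_j)$ gives
\begin{equation}\label{eq:fourth}
\E h_j^4\le Ce_j\log(2+1/e_j).
\end{equation}
The right-hand side is increasing in $e_j$.

Fix $j$ with $e_j\ge t$. The mean of $m$ independent copies of a variable $Y\ge0$ falls below $\E Y/2$ with probability at most $\exp[-m(\E Y)^2/(8\E Y^2)]$. So the empirical mean of $h_j^2$ is at least $e_j/2$, except with probability $\exp[-c_0mt/\log(1/t)]$. Next, $\zeta$ is Gaussian with variance at most $2K$ and independent of $h_j$, which gives
\[
\E\exp\big[(2\zeta h_j-h_j^2/2)/(8K)\big]\le1 .
\]
So the empirical mean of $2\zeta h_j-h_j^2/2$ is at most $t/8$, except with probability $e^{-c_0mt}$. When both bounds hold, $\mathcal L_j\ge e_j/4-t/8\ge e_j/8$. By a union bound, this holds for all $j$ with $e_j\geq t$ with probability at least $1-t^2$.

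Let $j_0$ be the candidate whose $W_B$ is closest to $V_BW$ in every block. By Eq.~\eqref{eq:poinc}, $e_{j_0}\le\bar e:=C(t+\Delta/P)$. By Eq.~\eqref{eq:fourth},
\[
\E\mathcal L_{j_0}^2\le\bar e^2+C\bar e\log(1/t)/m\le C\bar e^2 .
\]
On the event above, $e_{\hat\jmath}\le\max(t,8\mathcal L_{j_0})$, and outside it $e_{\hat\jmath}\le C$. Hence $\E e_{\hat\jmath}^2\le C\bar e^2$, which is the first claim.

For the second claim, Gaussian integration by parts gives $\E[(y-\E y)\,x_p]=\beta W$. The number $\beta=\E[F_p]\sum_qS_{pq}$ is known and satisfies $|\beta|\ge K^{-2}$, because the row sum of $S$ is an eigenvalue. Average $(y-\E y)V_px_p/\beta$ over $p\in B$ and over $m$ samples. The mean of this vector is $|B|^{-1}\sum_{p\in B}V_pW$. By the Cauchy--Schwarz inequality, its total variance is at most
\[
\frac Cm\,\big(\E(y-\E y)^4\big)^{1/2}\Big(\E\Big|\frac1{|B|}\sum_{p\in B}V_px_p\Big|^4\Big)^{1/2}\le\frac{CPD}{m|B|}.
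\]
Let $W_B$ be its normalization, which at most doubles its distance to the unit vector $V_BW$. Then $\E\sum_B\sum_{p\in B}|V_p^\top W_B-W|^2\le C(\Delta+PbD/m)$, and Eq.~\eqref{eq:poinc} concludes the proof.
\end{proof}

% =====================================================================
\section{Attaining the exact constant}\label{app:onestep}
% =====================================================================

We prove the upper bounds in Result~\ref{res:exact}, starting with the LCN. The unknown rotation has of order $D^2$ parameters, possibly many more than $n$, so the classical asymptotic theory does not apply directly. In this appendix, constants may depend on $P$, $S$, $F$ and $\sigma$, but not on $D$ or $n$. The first two steps each use $m=\lceil D\alpha^{3/4}\rceil=o(n)$ fresh samples.

\paragraph{Step 1: rough alignment.}
Take as blocks the connected components of the graph with edges $\{S_{pq}\ne0\}$, and fix a rooted spanning tree in each. For an edge $(p,q)$, the empirical mean of $\tilde x_p\tilde x_q^\top/S_{pq}$ estimates $O_pO_q^\top$. Replace it by its orthogonal polar factor, which at most doubles the error in operator norm. Multiplying these estimates along the tree gives matrices $U_p$. Let $V_B$ be the matrix $O_p$ at the root of $B$. By Eq.~\eqref{eq:cov},
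\begin{equation}\label{eq:step1}
\E\max_{B}\max_{p\in B}\|V_p-V_B\|^4\le C(D/m)^2\le C\alpha^{-3/2}.
\end{equation}

\paragraph{Step 2: rough filters.}
Apply Lemma~\ref{lem:fit} with $t=\alpha^{-2/3}$, which is allowed for large $\alpha$. Choose orthogonal matrices $R_B$ with $R_B^\top W=W_B$, and replace $U_p$ by $R_BU_p$.

Let $\mathcal K\subset O(D)^P$ be the subgroup of families that are constant on blocks. Different blocks are independent, so $\mathcal K$ preserves the law of $x$. Write $f^\star_k(x)=f^\star(kx)$. For $k=(R_BV_B)\in\mathcal K$, the functions $f^\star_k$ and $f^\star$ have the same mean. Lemma~\ref{lem:fit} and Eqs.~\eqref{eq:poinc} and~\eqref{eq:step1} therefore give
\begin{equation}
\E\|f^\star_k-f^\star\|_{L^2}^4\le C\alpha^{-4/3}.
\end{equation}

We claim that for every $k\in\mathcal K$ there is $h\in\mathcal K$ with
\begin{equation}\label{eq:ident}
f^\star_h=f^\star,\qquad\|k-h\|\le C\,\|f^\star_k-f^\star\|_{L^2}.
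\end{equation}
Suppose first that $D=D_0:=r(P+1)$, and let $\mathcal H$ be the stabilizer of $f^\star$ in $\mathcal K$. The map $k\mapsto f^\star_k\in L^2$ is $C^1$. Its derivative at the identity vanishes in a direction $A$ only if $\partial_Af^\star=0$, that is, only if $e^{tA}\in\mathcal H$ for all $t$. By homogeneity, it induces an injective immersion of the compact manifold $\mathcal H\backslash\mathcal K$. Such a map is bi-Lipschitz, which gives Eq.~\eqref{eq:ident}.

For $D>D_0$, choose a $D_0$-dimensional subspace that contains the columns of $W$ and of all $k_B^\top W$. Choose $k'\in\mathcal K$ acting only on this subspace, with $k_B'^\top W=k_B^\top W$. Then $f^\star_{k'}=f^\star_k$, and $h_0=kk'^{-1}$ fixes $W$. If $h'$ satisfies Eq.~\eqref{eq:ident} for $k'$, then $h=h_0h'$ satisfies it for $k$, with the same constant. This proves the claim.

The pair $(hx,y)$ has the same law as $(x,y)$, so we may rename $hx$ as $x$ for the remaining samples and the test point. The first layer then outputs $Vx$, where
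\begin{equation}\label{eq:rho}
\rho:=\max_p\|V_p-I\|\qquad\text{satisfies}\qquad\E\rho^4\le C\alpha^{-4/3}.
\end{equation}

\paragraph{Step 3: one gradient step.}
The space of generators is the direct sum of three parts:
\begin{itemize}
\item the space $\mathfrak a_0$ of generators that act only on the columns of $W$;
\item for each $v$, the space $\mathfrak a_v$ of generators of the form \eqref{eq:gen};
\item the space $\mathfrak n$ of generators that act only on the orthogonal complement of $W$.
\end{itemize}
On $\mathfrak a_0$, the functions $u_A$ and $\psi_A$ depend only on $(z,\xi)$. On $\mathfrak a_v$, they are linear in $\mu^v$. On $\mathfrak n$, we have $\psi_A=0$, and $u_A$ is a centered quadratic form in the fields $\mu^v$. These spaces are thus mutually orthogonal, both for $\Fi$ and for the form $\E[\psi_A\psi_{A'}]$. Also, $\Fi(A,A)=0$ implies $\psi_A=0$.

In $\mathfrak a_0$, modulo the null space of $\Fi$, and in each $\mathfrak a_v$, choose an $\Fi$-orthonormal basis that diagonalizes the second form. Together these give generators $A_1,\dots,A_J$ with $J\le CD$. The numbers $\kappa_j=\E\psi_{A_j}^2$ are at most $\sigma^2$ and satisfy
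\begin{equation}
\sum_j\kappa_j=(D-r)\,r\sigma^2G+\mathcal O(1).
\end{equation}
For $e\in\R^J$, write $A(e)=\sum_je_jA_j$. The forms on $\mathfrak a_0$ and $\mathfrak a_v$ do not depend on $D$ or $v$, so $\|A(e)\|\le C|e|$.

Let $\hat e_j$ be the mean of $u_{A_j}(Vx,y)$ over the remaining $n'=n-2m$ samples. This is minus the derivative of the empirical loss \eqref{eq:loss} in the direction $A_j$. We update $U\leftarrow e^{A(\hat e)}U$, so that the final predictor is
\begin{equation}
\hat y=f^\star\big(e^{A(\hat e)}Vx\big).
\end{equation}

\paragraph{Error after the step.}
Condition on the first two steps and suppose that $\rho\le1$. Then $V=e^A$ for a generator with $\|A\|\le2\rho$. Set $a_j=\Fi(A_j,A)$. The difference $A-A(a)$ lies in the sum of $\mathfrak n$ and the null space of $\Fi$, so $\psi_A=\sum_ja_j\psi_{A_j}$.

Let $e$ be a unit vector. Each matrix $A(e)_p$ has rank at most $2r$ and bounded norm. By Eq.~\eqref{eq:scores}, $u_{A(e)}$ is a function of $y$ and of a bounded number of linear forms in $x$ of norm at most one. This function and its first two derivatives grow at most polynomially, uniformly in $D$ and $e$. Along the curve $t\mapsto e^{tA}x$, the first and second derivatives of each linear form are Gaussian, with standard deviations at most $C\rho$ and $C\rho^2$. By Eq.~\eqref{eq:ibp}, the derivative of $\E u_{A(e)}(e^{tA}x,y)$ at $t=0$ is $-e\cdot a$. Taylor's formula in $t$ now gives, for $u=u_{A(e)}(Vx,y)$,
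\begin{equation}
|e\cdot a|\le C\rho,\qquad|\E u+e\cdot a|\le C\rho^2,\qquad\E u^2\le1+C\rho,\qquad\E u^4\le C .
\end{equation}
We take the supremum over $e$ in the first two bounds and coordinate vectors in the last two:
\begin{equation}
|a|\le C\rho,\qquad|\E\hat e+a|\le C\rho^2,\qquad\Var\hat e_j\le\frac{1+C\rho}{n'},\qquad\E|\hat e-\E\hat e|^4\le\frac{CJ^2}{n'^2}\le\frac C{\alpha^2}.
\end{equation}

The function $f^\star$ also depends on a bounded number of linear forms. A second Taylor expansion gives
\begin{equation}
\Big\|\hat y-f^\star-\sum_j(\hat e_j+a_j)\psi_{A_j}\Big\|_{L^2}\le C\big(\rho^2+|\hat e|^2\big).
\end{equation}
The sum has squared norm $\sum_j\kappa_j(\hat e_j+a_j)^2$. The conditional root-mean-square error is therefore at most
\begin{equation}
\Big(\frac{1+C\rho}{n'}\sum_j\kappa_j\Big)^{1/2}+C\Big(\rho^2+\frac1\alpha\Big).
\end{equation}
This bound also holds for $\rho>1$, because the error of any predictor $f^\star(V'x)$ with orthogonal $V'$ is bounded by a constant. Averaging with Eq.~\eqref{eq:rho} gives $\varepsilon^*_{\LCN}(n)\le(1+o(1))\,r\sigma^2G/\alpha$.

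For the CNN, all $O_p$ are equal. We skip Step 1, use a single block in Step 2, and use only position-independent generators in Step 3. On these $s_A=0$, so $\sum_j\kappa_j=(D-r)r\sigma^2+\mathcal O(1)$. This completes the proof of Result~\ref{res:exact}. \qed

% =====================================================================
\section{Aligning the positions of a Markov field}\label{app:align}
% =====================================================================

A spanning tree accumulates errors in proportion to its depth, which is too lossy when $P$ grows. Following \citet{AMMSS}, we average over many paths instead. For an integer $\ell\geq2$, define
\begin{equation}
(R,\Pi)=(\ell,\ \ell)\ \text{ if }d=1,\qquad(R,\Pi)=(\log\ell,\ \log^2\ell)\ \text{ if }d=2,\qquad(R,\Pi)=(1,\ 1)\ \text{ if }d\ge3 .
\end{equation}

\begin{lemma}\label{lem:align}
Under the assumptions of Result~\ref{res:markov}, let $m\ge CD\,\Pi$ and $\ell\le L$. From $m$ unlabeled inputs one can compute in polynomial time, for all positions $o,p$ at sup-distance at most $\ell$, orthogonal matrices $U_{op}$ such that
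\begin{equation}
\E\big\|(U_{op}O_p-O_o)W\big\|_F^2\le C\,\frac Dm\,R .
\end{equation}
\end{lemma}

\paragraph{Independent estimates on the edges.}
Color the positions with at most $C$ colors, so that $Q_{pq}=0$ for distinct positions of the same color. Assign an equal batch of inputs to each color. In each batch, condition on all positions of the other colors. Given these, the positions $p$ of the batch's color satisfy
\begin{equation}
x_p=-\sum_{q\ne p}\frac{Q_{pq}}{Q_{pp}}\,x_q+\text{noise},
\end{equation}
with independent $\mathcal N(0,I_D/Q_{pp})$ noises.

Regress $\tilde x_p$ by least squares on the vectors $\tilde x_q$ with $q\ne p$ and $Q_{pq}\ne0$. For each nearest neighbor $q$, divide the $D\times D$ coefficient of $\tilde x_q$ by $-Q_{pq}/Q_{pp}$. The result is
\begin{equation}
Y_{pq}=O_p(I+\Xi_{pq})O_q^\top .
\end{equation}
Under the conditioning, the families $(\Xi_{pq})_q$ are centered Gaussian and independent for different $p$. The $D$ rows of each family are independent and identically distributed. Their covariance has norm at most $C$ times that of the inverse Gram matrix of the regressors.

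By Eq.~\eqref{eq:cov} and $m\ge CD\ge C\log P$, all $P$ Gram matrices are at least $c_0mI$, except with probability $2Pe^{-c_0m}\le C/m$. We work on this event. For any fixed matrix $X$, the mean of $\Xi_{pq}^\top X\,\Xi_{pq'}$ equals $\tr X$ times a cross-covariance of rows. Hence
\begin{equation}\label{eq:delta}
\big\|\E[\Xi_{pq}^\top X\,\Xi_{pq'}]\big\|\le\delta\,\|X\|,\qquad\delta=CD/m .
\end{equation}

\paragraph{Products along paths.}
For a self-avoiding path $\omega=(p_0,\dots,p_k)$, we have
\[
Y_{p_0p_1}\cdots Y_{p_{k-1}p_k}=O_{p_0}Z_\omega O_{p_k}^\top,\qquad Z_\omega=(I+\Xi_{p_0p_1})\cdots(I+\Xi_{p_{k-1}p_k}),\qquad\E Z_\omega=I .
\]
Suppose that $\omega$ and $\omega'$ visit their common sites in the same order. We average $Z_\omega^\top Z_{\omega'}$ one site at a time, from the middle of the product outward. A site on only one path leaves the current matrix $X$ unchanged. A common site changes it by at most $\delta\|X\|$, by Eq.~\eqref{eq:delta}. Therefore
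\[
\|\E Z_\omega^\top Z_{\omega'}-I\|\le(1+\delta)^{|\omega\cap\omega'|}-1 .
\]
Let $\bar Z$ be the average of $Z_\omega$ over a law on such paths with fixed endpoints. Then
\begin{equation}\label{eq:second}
\frac1D\,\E\|\bar Z-I\|_F^2\le\E_{\omega,\omega'}(1+\delta)^{|\omega\cap\omega'|}-1,
\end{equation}
where $\omega$ and $\omega'$ are independent draws from this law.

\paragraph{A height process.}
Let $J=\lfloor\log_2\ell\rfloor+1$ and $a_j=\frac16[(j+1)^{-2}+J^{-1}]$ for $0\le j<J$, so that $\sum_ja_j\le1/2$. Take independent random variables on the grid $\ell^{-1}\Z$: one variable $\chi$ uniform on the grid points of $[0,1/2]$, and variables $\chi_{j,i}$ uniform on those of $[0,a_j]$. For $0\le t\le\ell$, set
\begin{equation}
H_t=\sum_{u=0}^{t-1}\Big(\chi+\sum_{j<J}\chi_{j,\lfloor u/2^j\rfloor}\Big),\qquad h_t=\lfloor H_t\rfloor .
\end{equation}
The increments of $h$ belong to $\{0,1\}$.

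If a variable is uniform on the grid points of $[0,a]$ and $1\le k\le\ell$, then $k$ times this variable falls in a given half-open unit interval with probability at most $2/(ak)$. We use this fact twice. First, $\chi$ has coefficient $t$ in $H_t$. Second, the steps $t,\dots,t+k-1$ contain a dyadic interval of length $2^j>k/4$. Its variable has coefficient $2^j$ in $H_{t+k}$ and does not affect $h_0,\dots,h_t$. Conditioning each time on all the other variables, we obtain
\begin{equation}\label{eq:pre}
\max_i\Prob(h_t=i)\le\frac4t,\qquad
\max_i\Prob(h_{t+k}=i\mid h_0,\dots,h_t)\le\pi_k:=\frac{C\min\{\log^2(2k),\log\ell\}}k .
\end{equation}

\paragraph{The random path.}
We first join two positions that differ by $k\le\min(\ell,L/2)$ steps along one axis. Let $\mathbf h\in\Z^{d-1}$ consist of independent copies of $h$. After $t$ steps along the axis, the path adjusts its transverse coordinates, one at a time, to the offset $\mathbf h_{\min(t,k-t)}$. It ends at the required position and does not wrap around the torus. In each transverse slice it visits at most $d$ sites, moving monotonically in a direction that is the same for all paths. Hence any two paths visit their common sites in the same order, and
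\begin{equation}
|\omega\cap\omega'|\le2dN,\qquad N=\#\{0\le t\le\ell:\|\mathbf h_t-\mathbf h'_t\|_\infty\le2\}.
\end{equation}

By Eq.~\eqref{eq:pre}, $\E N\le1+C\sum_{t=1}^\ell t^{1-d}\le CR$. Given both processes up to any time, the expected number of later times counted by $N$ is at most $C\sum_{k=1}^\ell\pi_k^{d-1}\le C\Pi$. Write $(1+\delta)^{2d}=1+\delta'$, so that $\delta'\le C\delta$. Expanding $(1+\delta')^N$ over increasing sequences of times gives
\begin{equation}
\E(1+\delta')^N-1\le\delta'\,\E N\sum_{j\ge0}(C\delta'\Pi)^j\le C\delta R,
\end{equation}
because $m\ge CD\Pi$ makes the ratio of the series at most $1/2$. By Eq.~\eqref{eq:second}, $\E\|\bar Z-I\|_F^2\le CD\delta R$.

\paragraph{Conclusion.}
Replace the path average of the products of the $Y_{pq}$ by its orthogonal polar factor, which is almost surely unique. This at most doubles the Frobenius error. On the exceptional event for the Gram matrices, the squared error is at most $4D$, which adds at most $CD/m$ to its mean.

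Two general positions $o,p$ are joined by at most $d$ legs along the axes. We multiply the corresponding orthogonal matrices, and their errors add by the triangle inequality. The result is $U_{op}=O_oZO_p^\top$, with $Z$ orthogonal and $\E\|Z-I\|_F^2\le CD\delta R$. A common rotation of all the $x_p$ preserves their law and conjugates $Z$. Therefore
\[
\E\|(Z-I)W\|_F^2=\frac rD\,\E\|Z-I\|_F^2\le C\delta R,
\]
which is the bound of Lemma~\ref{lem:align}.

The path average can be computed by recursion over the dyadic intervals of steps in the first half of the path. For each interval, record the values of $H$ at its two ends and the total slope contributed by $\chi$ and by the longer intervals that contain it. For fixed $d$, these data take polynomially many values. For each value, store the linear map $X\mapsto Y'XY''$, summed over the variables inside the interval with their probabilities. Here $Y'$ and $Y''$ are the products along the interval and along its mirror image in the second half of the path. Each such map is a sum of polynomially many compositions of the maps of the two half-intervals, so the total time is polynomial. \qed

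% =====================================================================
\section{Scaling with the number of positions}\label{app:scaling}
% =====================================================================

Wave vectors $k$ and $k'$ range over $\frac{2\pi}L\Z^d\cap(-\pi,\pi]^d$.

\subsection{Markov fields}

\paragraph{The gain.}
By Eqs.~\eqref{eq:compare} and~\eqref{eq:markov}, $\Gamma$ is comparable to the identity and $\Lambda$ to the nearest-neighbor Laplacian, as quadratic forms. Since $\sigma^2\asymp L^d$,
\begin{equation}
G\asymp\sum_k\frac1{1+\sigma^2|k|^2}\asymp\sum_{j\in\Z^d,\ \|j\|_\infty\le L/2}\frac1{1+L^{d-2}|j|^2}\asymp\phi_d(P).
\end{equation}

\paragraph{Lower bounds.}
If $\varepsilon^*(n)\le\epsilon P$, Result~\ref{res:lower} gives $n\ge\tau/(\epsilon P)-C(1+\tau/P)$. We have $\tau/P\asymp D$ for the CNN and $\tau/P\asymp DG$ for the LCN. The lower bounds follow for small enough $\epsilon$. For $S=I$, we use $G=P$.

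\paragraph{Upper bounds.}
For $d\ge2$, take a single block and $\ell=L$. For $d=1$, take $b\le\sqrt P+1$ intervals of length at most $\ell=\lceil\sqrt P\rceil$. In all cases, both $R$ and $b$ are at most $C\phi_d(P)$.

Choose a root $o$ in each block, and set $U_p=U_{op}$ and $V_B=O_o$. With $CD(R/t+\Pi)$ inputs, Lemma~\ref{lem:align} gives $\E\Delta\le Pt$. Applying Lemma~\ref{lem:fit} to fresh samples gives $\E\Var_x(\hat f-f^\star)\le CPt$. Finally, add as a bias the mean of $y-\hat f$ over $\lceil1/t\rceil$ further samples. The expected generalization error is then at most $CPt$, and we take $t=\epsilon/C$. For $d\neq2$, the term $D\Pi$ is absorbed by $DR/t$. This proves Eq.~\eqref{eq:nLCN}.

No alignment is needed for the CNN, where $b=1$ and $\Delta=0$, or for $S=I$, where we take $b=P$ and $\Delta=0$. The statement for $r=1$ follows from the second part of Lemma~\ref{lem:fit}. This proves Result~\ref{res:markov}. \qed

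\subsection{Power-law spectra}

Here constants depend only on $a$, $r$ and $K_0$. Since $G\le P$, we may assume that $L$ is large. In Fourier space, $\Gamma$ has $r\times r$ blocks $\hat\Gamma(k)\succ0$, and $\Lambda$ has blocks $\hat\Lambda(k)I_r$, where
\begin{equation}\label{eq:Lk}
\hat\Lambda(k)=\frac1P\sum_{k'}\Big[\frac{\hat S(k'+k)}{\hat S(k')}+\frac{\hat S(k')}{\hat S(k'+k)}-2\Big]
\ge\frac{a^2}{4P}\sum_{k'}\big[\varphi(k'+k)-\varphi(k')\big]^2 .
\end{equation}
We have set $\varphi(k)=\log(L^{-2}+4-2\cos k_1-2\cos k_2)$ and used $t+t^{-1}-2\ge\log^2t$.

The derivative of $\varphi$ with respect to $-\cos k_i$ is at least $2/9$. Its Fourier coefficients at the two unit lattice vectors therefore have modulus at least $1/9$. By Parseval's identity, Eq.~\eqref{eq:Lk} gives $\hat\Lambda(k)\ge c_0|k|^2$ for all $k$.

For $0<|k|\le L^{-1/2}$, we gain a logarithm. Restrict the sum in Eq.~\eqref{eq:Lk} to the $k'$ with $L^{-1/2}\le|k'|\le1/2$ that make an angle of at most $\pi/4$ with $k$. Along the segment from $k'$ to $k'+k$, we have $k\cdot\nabla\varphi\ge c_0|k|/|k'|$. Each dyadic shell of $k'$ thus contributes at least $c_0|k|^2$, and $\hat\Lambda(k)\ge c_0|k|^2\log L$. Combining the two ranges,
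\begin{equation}
\sum_{k\ne0}\hat\Lambda(k)^{-2}\le\frac{CL^4}{\log^2L}+CL^3\le\frac{CP^2}{\log^2P}.
\end{equation}

Next, $|F_p|\le K_0$ and $a>1$ give
\begin{equation}
\sum_k\big(\tr\hat\Gamma(k)\big)^2\le r\|\Gamma\|_F^2\le C\sum_k\hat S(k)^2\le C\hat S(0)^2\sum_{j\in\Z^2}(1+|j|^2)^{-a}\le C\hat S(0)^2 .
\end{equation}
Projecting $f^\star$ on the linear functions gives $\Var f^\star\ge|\E F_p|^2P\hat S(0)$, so $\sigma^2\ge c_0P\hat S(0)$. The mode $k=0$ contributes $1$ to $G$. For the other modes, the Cauchy--Schwarz inequality gives
\begin{equation}
G-1\le\frac1{r\sigma^2}\sum_{k\ne0}\frac{\tr\hat\Gamma(k)}{\hat\Lambda(k)}\le\frac{C}{P\hat S(0)}\cdot\hat S(0)\cdot\frac P{\log P}=\frac C{\log P}.
\end{equation}
This proves Result~\ref{res:power}. \qed

\end{document}
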